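# Estimating the threshold of a regulated Brownian motion under measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a test indicates that a series is regulated, one wants to know the level at which regulation starts. With error-free data, threshold estimators are typically super-consistent, and they improve as the threshold effect grows. We determine what can be achieved under measurement error. The model is a Brownian motion that is pushed upwards at an unknown constant rate below an unknown threshold, reflection included, and is sampled with independent Gaussian errors. We assume that the process starts close enough to reach the threshold, that the push is not too weak, and that the noise-to-signal ratio lies between a constant and $n^{1-\gamma}$. For every such strength of regulation we find the optimal rate for the threshold, up to powers of $\log n$. A single confidence set attains it, given only the orders of magnitude of the two variances. The rate has four phases and is not monotone: beyond a critical strength, stronger regulation makes the threshold harder to locate. Under high-frequency sampling, again up to logarithms, a reflecting barrier can be located to within $n^{-3/8}$ if it is known to be reflecting, but only to within $n^{-5/16}$ if the strength is unknown.

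*Keywords:* Threshold diffusion; Measurement error; Reflecting barrier; Null recurrence; Adaptive confidence set; Minimax rate.

## 1 Introduction

Many economic and biological quantities wander freely until they reach an extreme level, where a corrective force takes over. The level itself is often the main object of interest. For a real exchange rate it reflects the cost of arbitrage, and for a managed currency it marks the point at which the central bank steps in. Such series are seldom measured exactly.

Chan, Giannerini, Goracci and Tong (2020) brought measurement error into the problem of testing for regulation. They test an integrated moving average against a threshold ARMA model, and their local alternatives converge to a threshold diffusion. In their application they also estimate the thresholds of Eurozone exchange rates and compare them across countries. This raises a question that their theory does not address: how accurately can noisy data determine a threshold?

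For error-free data much is known. The least squares threshold estimator in a stationary, discontinuous threshold autoregression converges at rate $n$ (Chan, 1993). For small threshold effects, the error is inversely proportional to the square of the effect (Hansen, 2000). Kutoyants (2012) and Su and Chan (2015) obtain super-consistency for ergodic threshold diffusions. In null recurrent models, Gao, Tjøstheim and Yin (2013) study autoregressions with a unit-root regime, and Lejay and Pigato (2020) estimate the drift when the threshold is known. Chen and Stengos (2026) consider a nearly integrated threshold variable, and Van Werde and Sanders (2024) recover barriers from a sampled reflected Brownian motion. In all of this work the threshold variable is observed exactly.

Measurement error has been studied for other parameters, such as the volatility of a diffusion (Gloter and Jacod, 2001) and the endpoint of the distribution of an independent sample (Goldenshluger and Tsybakov, 2004). We know of no optimal rate for the threshold of a regulated process observed with error.

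We obtain this rate, up to logarithmic factors, for Brownian motion with a constant push below the threshold and Gaussian errors, under conditions C1 and C2 of Section 2. The upper and lower bounds match at each strength of regulation, and not only in the worst case. Measurement error reverses the classical relation between strength and accuracy. When the push is strong, the data determine an *effective barrier* lying below the threshold, and the gap between the two is visible only through its square. This resembles estimation under singular information (Rotnitzky et al., 2000). The main work is to prove that no feature of the whole dependent sample reveals the gap more clearly.

Section 2 describes the model and Section 3 constructs the confidence set. Section 4 gives its accuracy. Section 5 gives the lower bounds and treats two sampling schemes, and Section 6 concludes. The Supplement contains the proofs.

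## 2 Regulated Brownian motion with measurement error

Let $W$ be a standard Brownian motion, and let

$$
dX_t=\mu\, I(X_t\le r)\,dt+\sigma\,dW_t,\qquad X_0=0. \tag{1}
$$

We observe

$$
Y_t=X_t+\omega\eta_t,\qquad t=1,\dots,n, \tag{2}
$$

where the $\eta_t$ are independent standard normal variables, independent of $W$. Model (1) is the continuous-time form of the null recurrent case (iii) in Section 2 of Chan et al. (2020).

We measure the strength of regulation through the *depth* $w=\sigma^2/(2\mu)$, so small $w$ means strong regulation. The value $w=0$ stands for reflection at $r$. Write $\theta=(r,w)$, and let $\mathrm P_\theta$ be the law of $(Y_1,\dots,Y_n)$. The process is reversible with respect to the infinite measure $p(x)\,dx$, where

$$
p(x)=\min\{1,e^{(x-r)/w}\},
$$

and $p(x)=I(x\ge r)$ if $w=0$. For $y\ge r$, the mass of $(-\infty,y]$ is $y-r^*$, where

$$
r^*=r-w .
$$

Reflection at $r^*$ would give the same mass, so we call $r^*$ the effective barrier.

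Put

$$
\lambda=\log n,\qquad \rho=(\sigma\omega)^{1/2},\qquad N=\sigma\sqrt n/\rho .
$$

Roughly speaking, $\rho$ is the accuracy with which local averaging recovers $X_t$, and $N$ is the number of visits to the threshold that can be told apart at that accuracy.

Fix $\gamma\in(0,1)$. All parameters may depend on $n$, subject to the following conditions.

**C1:** $\gamma\le\omega/\sigma\le n^{1-\gamma}$.

**C2:** $\theta$ belongs to $\Theta_n=\{-\sigma\sqrt n/\lambda\le r\le-\rho,\ \ 0\le w\le\sigma n^{(1-\gamma)/2}\}$.

The lower bound on $r$ ensures that the threshold is reached with probability tending to one. The upper bound on $w$ keeps the depth small relative to the range of the data.

## 3 A confidence set for the threshold

Choose an integer $k\ge1$ and a number $\rho_0>0$ such that

**C3:** $k/(\omega/\sigma)$ and $\rho_0/\rho$ lie in a fixed compact subset of $(0,\infty)$.

No other knowledge of $\sigma$ or $\omega$ is used. As in pre-averaging (Jacod et al., 2009), let $\bar Y_1,\dots,\bar Y_M$ be the means of $M=\lfloor n/k\rfloor$ consecutive blocks of $k$ observations.

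Averaging distorts the invariant measure, and near $r$ the distortion is complicated. Away from $r$ it depends, up to negligible terms, on the single number

$$
v=\frac{\omega^2}{k}-\frac{\sigma^2(k^2-1)}{6k}.
$$

Indeed, we shall show that when $X_0$ is given the measure $p(x)\,dx$ and $|y-r|\ge a_0:=\lambda^2\rho_0$, the integral of $(y-\bar Y_1)^+$ is almost exactly

$$
Q_\theta(y;v)=
\begin{cases}
\tfrac12(y-r^*)^2+\tfrac12(w^2+v), & y>r,\\[4pt]
w^2\exp\Big\{\dfrac{y-r}{w}+\dfrac{v}{2\max(w,\rho_0)^2}\Big\}, & y<r .
\end{cases} \tag{3}
$$

The second line is read as $0$ if $w=0$. Under strong regulation only the first line is informative, and it involves $\theta$ through $r^*$ and $w^2$ alone. We estimate $v$ by

$$
\hat v=V_1-\tfrac12V_2,\qquad V_l=\frac1{M-2}\sum_{j=1}^{M-2}(\bar Y_{j+l}-\bar Y_j)^2 .
$$

A *scale* is a number $a=2^ia_0\le\rho_0\sqrt M$, with $i=0,1,\dots$. A *tent of scale $a$* is a function

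$$
f(x)=\sum_{i=0}^2c_i(y_i-x)^+,\qquad c_0=\frac1{y_1-y_0},\quad c_2=\frac1{y_2-y_1},\quad c_1=-c_0-c_2,
$$

with knots $y_0<y_1<y_2$ in $a\mathbb Z$. It vanishes outside $[y_0,y_2]$ and takes its maximum $1$ at $y_1$. It is *admissible for $r$* if $a_0\le|y_i-r|\le20a$ for all three knots. Define

$$
\hat H(f)=\sum_{j=1}^Mf(\bar Y_j),\qquad H_\theta(f)=\sum_{i=0}^2c_iQ_\theta(y_i;\hat v).
$$

The confidence set $\mathcal C_n$ consists of all $\theta=(r,w)$ with $0\le w\le\rho_0\sqrt M/\lambda^{20}$ that meet two requirements. First,

$$
\big|\min_j\bar Y_j-r\big|\le\lambda^2(w+\rho_0). \tag{4}
$$

Second, there is an $\ell\ge0$ such that

$$
|\hat H(f)-\ell H_\theta(f)|\le\lambda M^{1/4}(a/\rho_0)^{3/2} \tag{5}
$$

for every scale $a$ and every tent $f$ of that scale admissible for $r$. The factor $\ell$ accounts for the unobserved local time at the threshold.

## 4 The rate of convergence

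Define

$$
\delta_n(w)=\frac{w^2}{\sigma\sqrt n}+\frac{w}{\sqrt N}+\frac{\rho^2}{w\sqrt N+\rho N^{1/4}},
\qquad
\delta_n^0(w)=\frac{w^2}{\sigma\sqrt n}+\frac{w+\rho}{\sqrt N}.
$$

**Theorem 1.** *Suppose that (1), (2) and C1–C3 hold. With probability tending to one, uniformly in $\theta\in\Theta_n$, the set $\mathcal C_n$ contains $\theta$, and every $(r',w')\in\mathcal C_n$ satisfies the following.*

*(i) $|r'-r|\le\lambda^{13}\delta_n(w)$.*

*(ii) If $w'=w$, then $|r'-r|\le\lambda^{9}\delta^0_n(w)$.*

*(iii) If $w\le\rho$, then $|(r'-w')-r^*|\le\lambda^9\rho/\sqrt N$.*

The smallest interval containing the first coordinates of $\mathcal C_n$ is therefore a confidence interval for $r$, and its midpoint is an estimator with the accuracy in (i). Part (ii) gives the accuracy when the strength is known. The four phases of $\delta_n$ are as follows.

| Regulation | Depth | Order of $\delta_n(w)$ |
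|---|---|---|
| weak | $w\ge\rho N^{1/2}$ | $w^2/(\sigma\sqrt n)$ |
| moderate | $\rho\le w\le\rho N^{1/2}$ | $w/\sqrt N$ |
| strong | $\rho N^{-1/4}\le w\le\rho$ | $\rho^2/(w\sqrt N)$ |
| nearly reflecting | $w\le\rho N^{-1/4}$ | $\rho N^{-1/4}$ |

**Remark 1.** The first phase does not involve $\omega$ and shows the classical inverse-square dependence on the threshold effect. Accuracy is best when $w$ is of order $\rho$, and it deteriorates as regulation becomes stronger. By (iii), the effective barrier does not suffer this deterioration.

## 5 Lower bounds

Let

$$
\Theta_n^\circ=\{-\sigma\sqrt n/(2\lambda)\le r\le-2\rho,\ \ 0\le w\le\tfrac12\sigma n^{(1-\gamma)/2}\}.
$$

In the next theorem, $\sigma$ and $\omega$ are the same under the two laws compared. The bounds therefore hold even when these parameters are known.

**Theorem 2.** *Suppose that (1), (2) and C1 hold. The following convergences are uniform in $\theta=(r,w)\in\Theta_n^\circ$.*

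*(i) For all large $n$ there is $\theta'=(r',w')\in\Theta_n$ with $|r'-r|\ge\lambda^{-10}\delta_n(w)$ such that $\|\mathrm P_\theta-\mathrm P_{\theta'}\|_{\rm TV}\to0$.*

*(ii) If $\varepsilon_n\downarrow0$ and $\theta'=(r-\varepsilon_n\delta_n^0(w),\,w)$, then $\|\mathrm P_\theta-\mathrm P_{\theta'}\|_{\rm TV}\to0$.*

By (i), every estimator misses the threshold by at least $\frac12\lambda^{-10}\delta_n(w)$ with probability at least $\frac12-o(1)$, under $\theta$ or under $\theta'$.

Now take any interval with asymptotic coverage $1-\alpha$ uniformly on $\Theta_n$. Under $\theta$ it contains both $r$ and $r'$ with probability at least $1-2\alpha-o(1)$. With that probability its length is at least $\lambda^{-10}\delta_n(w)$, and this holds at *every* $\theta\in\Theta_n^\circ$. Part (ii) shows in the same way that parts (ii) and (iii) of Theorem 1 are optimal up to logarithms.

### 5.1 Long spans and high frequencies

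Rates in this subsection are stated up to powers of $\log n$, for parameters in $\Theta_n^\circ$.

*Long spans.* Let $\sigma$, $\omega$ and $w$ be fixed. The optimal length of a confidence interval for $r$ is $n^{-1/4}$ if $w>0$, and $n^{-1/8}$ if $w=0$.

Suppose instead that $\omega=n^c$ with $0<c<1$. Intervals of vanishing length exist if $c<1/5$ and do not exist if $c>1/5$. When $w$ is known, the critical exponent is $1/3$.

*High frequencies.* Let a process with unit volatility and push $\mu_0$ be observed at times $i/n$ in $[0,1]$, with standard normal errors. Multiplying space by $\sqrt n$ and time by $n$ gives (1) and (2) with $\omega=\sqrt n$ and $w=\sqrt n/(2\mu_0)$. In the original units, the optimal lengths are as follows.

| Push | Strength unknown | Strength known |
|---|---|---|
| $n^{\gamma/2}\le\mu_0\le n^{1/8}$ | $\mu_0^{-2}$ | $\mu_0^{-2}$ |
| $n^{1/8}\le\mu_0\le n^{1/4}$ | $\mu_0^{-1}n^{-1/8}$ | $\mu_0^{-1}n^{-1/8}$ |
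| $n^{1/4}\le\mu_0\le n^{5/16}$ | $\mu_0\,n^{-5/8}$ | $n^{-3/8}$ |
| $n^{5/16}\le\mu_0\le\infty$ | $n^{-5/16}$ | $n^{-3/8}$ |

## 6 Conclusion

Under measurement error, a series that is turned back very sharply at some level can be less informative about its threshold than a series that is regulated more gently. What it determines well is the effective barrier. For strongly regulated series, this is the more reliable quantity to compare across countries or periods.

The results have limits. The bounds differ by powers of $\log n$, which we have not optimized, and the tolerances defining $\mathcal C_n$ are chosen for the asymptotic argument and would need calibration in practice. We have not treated discrete-time autoregressions, a drift above the threshold, or non-Gaussian errors.

---

# Supplement

## A Preliminaries

By scaling we take $\sigma=1$, so that $\rho^2=\omega$. Constants $C$ depend only on $\gamma$ and on the set in C3, and all limits are uniform in the parameters. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

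We write $E_x$ for expectation when $X_0=x$, $P_t$ for the transition semigroup, and $\Pi=\int p(x)E_x\,dx$ for the stationary $\sigma$-finite measure. The semigroup is self-adjoint on $L^2(p\,dx)$, with Dirichlet form $\frac12\int f'^2p$. We write $\|\cdot\|$ for the norm of this space.

Write $X=W+K$, where $K$ is nondecreasing and increases only when $X\le r$. Let $L_t$ be the right local time at $r$, normalized as an occupation density. Put $K_t^0=\max_{s\le t}(r-W_s)^+$, so that $W+K^0$ is the process reflected at $r$. Considering the last visit to $r$, or the last time of increase of $K$, gives

$$
X_s+W_t-W_s\le X_t\le\max(X_s,r)+\operatorname{osc}_{[s,t]}W\qquad(s\le t), \tag{6}
$$

$$
(r-X_t)^+\le\sup_{s\le t}\{W_s-W_t-\mu(t-s)\}, \tag{7}
$$

$$
0\le K^0_t-K_t\le\sup_{s\le t}(r-X_s)^+ . \tag{8}
$$

The right side of (7) is stochastically smaller than an exponential variable with mean $w$.

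**Lemma 1.** *Let $r\le-\rho$ and $\phi\ge0$. Let $t_1<t_2<\dots\le n$ have constant spacing $\Delta\le C\rho^2$, with $t_1\ge\Delta/2$. Then*

$$
\sum_jE\phi(X_{t_j})\le\frac{C\sqrt n}{\Delta}\int\phi p,\qquad E\int_0^n\phi(X_t)\,dt\le C\sqrt n\int\phi p .
$$

*Proof.* Let $g_t(x,y)$ be the symmetric transition density with respect to $p\,dx$. For $x\ge r$ we have $f(x)^2\le2\|f\|\,\|f'\|$, and the spectral theorem gives $\|(P_tf)'\|\le Ct^{-1/2}\|f\|$. Hence $\|g_t(x,\cdot)\|\le Ct^{-1/4}$, and so

$$
g_t(x,y)\le Ct^{-1/2}\qquad(x,y\ge r).
$$

Let $\tau$ be the hitting time of $r$. From $0$, its density is at most $C/r^2\le C/\rho^2$. Therefore $g_t(0,r)=E_0\{g_{t-\tau}(r,r);\tau<t\}\le C/\rho$. For $y<r$, symmetry then gives

$$
g_t(0,y)=E_y\{g_{t-\tau}(r,0);\tau<t\}\le C\,E_y\big[\min\{(t-\tau)^{-1/2},\rho^{-1}\};\tau<t\big].
$$

Thus $\sum_jg_{t_j}(0,y)\le C/\rho+C\sqrt n/\Delta\le C\sqrt n/\Delta$ for every $y$. In the same way, $\int_0^ng_t(0,y)\,dt\le C\sqrt n$. ∎

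**Lemma 2.** *Assume C1–C3 and put $T=Mk$. Then $K_n$ and $L_T$ are $O_p(\sqrt n)$. With probability tending to one:*

*(a) $\sup_{t\le n}(r-X_t)^+\le C\lambda(w+1)$;*

*(b) $W$ and $K$ oscillate by at most $C\lambda\rho$ on every subinterval of $[0,n]$ of length $k$;*

*(c) $L_T\ge\sqrt n/\lambda$.*

*Proof.* With probability tending to one, $|W_t-W_s|\le C\{\lambda\max(1,|t-s|)\}^{1/2}$ for all $s,t\le n$. Together with (7), this gives (a), and it gives (b) for $W$. If $w\le\rho$, then (b) for $K$ follows from (a) and (6). If $w>\rho$, it follows from $\mu k\le C\rho$.

Tanaka's formula gives

$$
\tfrac12L_T=K_T+(r-X_T)^++\int_0^TI(X_t\le r)\,dW_t .
$$

By Lemma 1, the integral has variance at most $Cw\sqrt n=o(n)$. By (a), (8) and C2, it follows that $\frac12L_T=\max_{t\le T}(-W_t)+o_p(\sqrt n)$. This and $K_n\le K_n^0$ prove the remaining claims. ∎

## B Proofs

### B.1 Proof of Theorem 1

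Write $\bar Y_1=\bar X+\bar\eta$, where $\bar X=k^{-1}\sum_{i\le k}X_i$ and $\bar\eta$ is normal with variance $\omega^2/k\le C\rho^2$. Define $\bar W$ like $\bar X$.

#### Step 1: Validity of (3)

We show that $\Pi(y-\bar Y_1)^+-Q_\theta(y;v)$ is negligible for $a_0\le|y-r|\le n$.

*Let $y\ge r+a_0$.* By stationarity, $\Pi(y-\bar Y_1)^+=\int(y-x)^+p(x)\,dx+\Pi R$, where

$$
R=E\{(\bar Y_1-y)^+\mid X\}-\frac1k\sum_{i\le k}(X_i-y)^+ .
$$

The first integral equals $\frac12(y-r^*)^2+\frac12w^2$.

In $\Pi R$ we may replace the process by a free Brownian motion started from Lebesgue measure, with negligible error. To see this, split according to the starting point $x$.

- If $x\le r+a_0/2$, the contribution is negligible for either process, by (6) and Gaussian tail bounds.
- If $x>r+a_0/2$, the two processes coincide unless $\operatorname{osc}_{[0,k]}W\ge x-r$. For both, $|R|\le E|\bar\eta|+2\operatorname{osc}_{[0,k]}W$.

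For centred square-integrable variables $\xi$ and $\xi'$,

$$
\int\{E(\xi-u)^+-E(\xi'-u)^+\}\,du=\tfrac12(E\xi^2-E\xi'^2).
$$

Take $\xi=\bar W+\bar\eta$, and $\xi'=W_i$ with $i$ uniform on $\{1,\dots,k\}$. Then $E\xi'^2=\bar t:=(k+1)/2$ and $E\xi^2=\bar t+v$. So the value of $\Pi R$ for the free process is $v/2$, as required.

*Let $y\le r-a_0$ and $w>\rho_0$.* Then $\mu k\le C\rho$. We may replace the process by Brownian motion with drift $\mu$, started from $e^{(x-r)/w}dx$. Indeed, for $x\le r-a_0/2$ the two coincide unless $\operatorname{osc}_{[0,k]}W+\mu k\ge r-x$. For larger $x$, both contributions are negligible because $\bar Y_1\ge x+\bar W+\bar\eta$.

After the replacement, the integral equals $w^2e^{(y-r)/w}Ee^{-\xi/w}$, where $\xi$ is normal with mean $\bar t/(2w)$ and variance $\bar t+v$. The last expectation is $e^{v/(2w^2)}$.

*Let $y\le r-a_0$ and $w\le\rho_0$.* Convexity and stationarity give

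$$
\Pi(y-\bar Y_1)^+\le E\int(y-\bar\eta-x)^+p(x)\,dx .
$$

This bound and $Q_\theta(y;v)$ are both negligible, since $a_0\ge\lambda^2w$.

#### Step 2: Fluctuations of $\hat H(f)$

Let $f$ be a tent of scale $a$ that is admissible for the true $r$. Put $h(x)=E_xf(\bar Y_1)\in[0,1]$. We show that

$$
E\Big\{k\hat H(f)-L_T\int hp\Big\}^2\le C\sqrt n\,a^3 . \tag{9}
$$

From the starting point $x$, we have $x+\bar W+\bar\eta\le\bar Y_1\le x+\mu k+\bar W+\bar\eta$. Hence $h(x)\le Ce^{-|x-r|/a}$ for $x\ge r$, and also for $x<r$ if $w\ge a$. If $w<a$, then $p(x)\le e^{-|x-r|/a}$ for $x<r$. In all cases, $\|h\|^2\le\int hp\le Ca$.

Let $\bar h=k^{-1}\int_0^kP_sh\,ds$. Then $k\hat H(f)-\int_0^Th(X_t)\,dt$ equals

$$
k\sum_{j=1}^M\{f(\bar Y_j)-h(X_{(j-1)k})\}
+\sum_{j=1}^M\Big\{k\bar h(X_{(j-1)k})-\int_{(j-1)k}^{jk}h(X_t)\,dt\Big\}
+k\sum_{j=0}^{M-1}(h-\bar h)(X_{jk}).
$$

The first two sums are martingales. By Lemma 1, their variances are at most $C\sqrt n\,ka$.

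In the third sum, the term $j=0$ contributes at most $k$. The function $(1-e^{-s})^{-1}-s^{-1}$ takes values in $[0,1]$ for $s>0$. The spectral theorem therefore gives $h-\bar h=\psi-P_k\psi$ with $\|\psi\|\le\|h\|$. Consequently

$$
\sum_{j=1}^{M-1}(h-\bar h)(X_{jk})=\psi(X_k)-\psi(X_T)+\sum_{j=1}^{M-1}\{\psi(X_{(j+1)k})-P_k\psi(X_{jk})\}.
$$

By Lemma 1, the third sum also contributes a second moment of at most $C\sqrt n\,ka\le C\sqrt n\,a^3$.

Next define $u$ by $u(r)=0$ and

$$
u'(x)=\frac2{p(x)}\int_{-\infty}^xhp\quad(x<r),\qquad u'(x)=-2\int_x^\infty h\quad(x>r).
$$

Only the second formula is needed if $w=0$. The Itô–Tanaka formula gives

$$
\int_0^Th(X_t)\,dt-L_T\int hp=u(X_T)-u(0)-\int_0^Tu'(X_t)\,dW_t .
$$

We have $|u'(x)|\le Cae^{-|x-r|/a}$, except when $x<r$ and $w<a$, in which case $|u'|\le2w$. Hence $\int u'^2p\le Ca^3$, and the stochastic integral has variance at most $C\sqrt n\,a^3$. By (7), the other two terms have second moments at most $Ca^4\le C\sqrt n\,a^3$. This proves (9).

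#### Step 3: Coverage

If $K$ is removed from the data, $V_l$ has mean $lk+2v$. It is then an average of finitely dependent terms, with standard deviation $O(\rho^2/N)$. By Lemma 2, restoring $K$ changes $V_l$ by $O_p(\lambda\rho K_n/M)$. Therefore

$$
\hat v-v=O_p(\lambda\rho^2/N).
$$

In particular, $|\hat v|\le C\rho^2$ with probability tending to one. On this event, $|Q_\theta(y;\hat v)-Q_\theta(y;v)|\le C|\hat v-v|$.

Take $\ell=L_T/k=O_p(N/\rho)$. Since $\int hp=\Pi f(\bar Y_1)$, Step 1 shows that $\ell\,|H_\theta(f)-\int hp|=o_p(1)$, uniformly over the admissible tents.

There are $O(\lambda)$ such tents, and $\sqrt n\,a^3/k^2\le CM^{1/2}(a/\rho_0)^3$. By (9) and Chebyshev's inequality, (5) holds for all of them with probability tending to one.

By Lemma 2(c), the process reaches $r$ before time $T$ with probability tending to one. Parts (a) and (b), with a union bound for the averaged errors, give $|\min_j\bar Y_j-r|\le C\lambda(w+\rho)$. This implies (4), so $\theta\in\mathcal C_n$ with probability tending to one.

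#### Step 4: Size of $\mathcal C_n$

We work on the events of Step 3 and Lemma 2. Let $\theta'=(r',w')\in\mathcal C_n$, with factor $\ell'$, and put $d=|r'-r|$. By (4), $d\le C\sqrt n\,\lambda^{-18}$. Let $a$ be the smallest scale with $a\ge d$. Then $a\le C\sqrt n\,\lambda^{-18}$, and either $a=a_0$ or $a<2d$.

For any scale $b\ge a$, a tent whose knots satisfy $2b\le|y_i-r|\le10b$ is admissible for both $r$ and $r'$. We use only such tents. Since $\ell\ge\sqrt n/(\lambda k)$, applying (5) to both parameters gives

$$
|H_\theta(f)-(\ell'/\ell)H_{\theta'}(f)|\le C\,b\,\epsilon(b),\qquad \epsilon(b)=\lambda^2(b/\sqrt n)^{1/2}. \tag{10}
$$

For three consecutive knots to the right of $r$, we have $H_\theta(f)=H_{\theta'}(f)=b$. Hence $|\ell'/\ell-1|\le C\epsilon(b)$.

*Case 1: $\max(w,w')\ge a$.* Take $b=a$, and note that $\epsilon(a)\to0$. For knots $y-a,\,y,\,y+a$ to the left of $r$,

$$
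H_\theta(f)=a\exp\Big\{\frac{y-r}w+\frac{\hat v}{2\max(w,\rho_0)^2}\Big\}\,\frac{2\cosh(a/w)-2}{(a/w)^2}. \tag{11}
$$

For the parameter with the larger depth, this is of exact order $a$. So (10) shows that both depths are positive and that $|\log H_\theta(f)-\log H_{\theta'}(f)|\le C\epsilon(a)$.

Comparing two adjacent values of $y$ gives $|a/w-a/w'|\le C\epsilon(a)$. In particular, $w,w'\ge a/2$, which rules out $w\le\rho$. Substituting back into (11) gives $d/w\le C\epsilon(a)$. Since $a\le\max(a_0,2d)$,

$$
d\le C\lambda^4\frac{w^2}{\sqrt n}+C\lambda^3\frac{w}{\sqrt N}.
$$

This proves the theorem in Case 1.

*Case 2: $\max(w,w')<a$.* Take a scale $b\in[\lambda^2a,2\lambda^2a]$. At knots to the left of $r$, both $Q_\theta$ and $Q_{\theta'}$ are negligible. Applying (10) to tents with two left knots and one right knot $y$ gives

$$
|Q_\theta(y;\hat v)-Q_{\theta'}(y;\hat v)|\le Cb^2\epsilon(b).
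$$

By (3), the difference is affine in $y$, with slope $(r'-w')-r^*$. Two values of $y$ therefore yield

$$
|(r'-w')-r^*|\le Cb\,\epsilon(b),\qquad|w'^2-w^2|\le Cb^2\epsilon(b). \tag{12}
$$

Since $\epsilon(b)\le C\lambda^{-6}$, it follows that $d\le Cb\,\epsilon(b)^{1/2}=o(a)$. This forces $a=a_0$. Hence $b\le C\lambda^4\rho$ and $\epsilon(b)\le C\lambda^4/\sqrt N$, and the two bounds in (12) become $C\lambda^8\rho/\sqrt N$ and $C\lambda^{12}\rho^2/\sqrt N$.

The first bound proves (ii) and (iii). Part (i) follows from the two bounds, because $\rho/\sqrt N\le2\delta_n(w)$ and

$$
|w'-w|\le\min\{|w'^2-w^2|^{1/2},\ |w'^2-w^2|/w\}. \qquad ∎
$$

### B.2 Proof of Theorem 2

We first dispose of very small depths. If $w\le n^{-2}$, then (7), (8) and a rescaled form of the modulus bound in Lemma 2 show that $X$ stays within $O_p(\lambda n^{-2})$ of the process reflected at $r$. Replacing $(r,w)$ by $(r^*+n^{-2},n^{-2})$ therefore moves $(X_1,\dots,X_n)$ by $o_p(1)$ in Euclidean norm. The law of $Y$ changes by $o(1)$ in total variation. In comparing two laws, we may thus assume that both depths are at least $n^{-2}$.

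#### Step 1: Shifting the threshold

Let $\theta'=(r-\delta,w)$ and $\mathcal I=(r-\delta,r]$. We prove that the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(\mathrm P_\theta,\mathrm P_{\theta'})\le C\min\Big\{\frac{\delta\sqrt n}{w^2},\ \frac{N\delta^2}{(w+\rho)^2}\Big\}. \tag{13}
$$

Part (ii) then follows from Pinsker's inequality.

By Girsanov's theorem, the divergence between the laws of the latent paths is $\frac12\mu^2E\int_0^nI(X_t\in\mathcal I)\,dt$. Lemma 1 gives the first bound.

For the second, we steer one process towards the other, as in the asymptotic coupling of Hairer (2002). Let

$$
dX'_t=\mu I(X'_t\le r-\delta)\,dt+\omega^{-1}D_t\,dt+dW_t,\qquad D=X-X',\quad X_0'=0 .
$$

The drift is nonincreasing in $X'$, and the equation has a unique strong solution. Almost everywhere,

$$
\dot D=\mu\{I(X\le r)-I(X\le r-\delta+D)\}-D/\omega .
$$

It follows that $0\le D\le\delta$, and then that $\dot D\le\mu I(X\in\mathcal I)-D/\omega$.

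Change the measure so that $W+\int D/\omega$ is a Brownian motion and the $\eta_t+D_t/\omega$ are independent standard normal variables, independent of it. Under the new measure, $Y_t=X'_t+\omega(\eta_t+D_t/\omega)$ has law $\mathrm P_{\theta'}$. By data processing,

$$
\mathrm{KL}(\mathrm P_\theta,\mathrm P_{\theta'})\le\frac1{2\omega^2}E\Big(\int_0^nD_t^2\,dt+\sum_{t=1}^nD_t^2\Big).
$$

Cut $[0,n]$ into intervals of length $\omega$, the last possibly shorter. Let $T_j$ be the time that $X$ spends in $\mathcal I$ during the $j$th interval, and put $\xi_j=\min(\delta,\mu T_j)$. On that interval $D\le D_{(j-1)\omega}+\xi_j$, and at its end $D_{j\omega}\le e^{-1}D_{(j-1)\omega}+\xi_j$. The divergence is therefore at most $C\omega^{-1}\sum_jE\xi_j^2$.

Suppose that $w\le\rho$. From $x$, the probability of visiting $(-\infty,r]$ within time $\omega$ is at most $2\exp[-\{(x-r)^+\}^2/(2\omega)]$. By Lemma 1, the expected number of intervals with such a visit is at most $CN$. So $\sum_jE\xi_j^2\le CN\delta^2$.

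Suppose that $w>\rho$. By Tanaka's formula, the expected local time gained at any level in time $\omega$, from any start, is at most $C(\sqrt\omega+\mu\omega)\le C\rho$. The Markov property gives $ET_j^2\le C\delta\rho\,ET_j$, and Lemma 1 gives $\sum_jET_j\le C\delta\sqrt n$. So $\sum_jE\xi_j^2\le C\delta^2\rho\sqrt n/w^2$.

In both cases the second bound in (13) follows.

#### Step 2: Reduction of part (i) to one block

If $w>\rho/\lambda^3$, then $\delta_n(w)\le2\lambda^3\delta_n^0(w)$, and (i) follows from (ii). Otherwise, define $\theta'$ by

$$
w'^2=w^2+\lambda^{-9}\rho^2/\sqrt N,\qquad r'=r^*+w' .
$$

The two parameters have the same effective barrier. For large $n$, we have $\theta'\in\Theta_n$ and $w'\le2\rho/\lambda^3$, and

$$
r'-r=\frac{w'^2-w^2}{w'+w}\ge\lambda^{-10}\delta_n(w).
$$

The key device is the *mass coordinate* $Z_t=\int_{-\infty}^{X_t}p$. In this coordinate, the invariant measure is Lebesgue measure on $(0,\infty)$ for every depth. Above the threshold, $Z=X-r^*$.

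Let $\Delta$ be the integer power of $3$ lying in $(\rho^2/(3\lambda^5),\,\rho^2/\lambda^5]$, and let $t_j=(j-\frac12)\Delta$. Under each parameter, adjoin to the data the values $Z_{t_j}$, computed in that parameter's own mass coordinate. Complete the last block with further observations if necessary. These additions cannot decrease the total variation distance, and the augmented data form a Markov chain over the blocks $[t_j,t_{j+1}]$.

Shift space so that $r^*=0$, then divide time by $\Delta$ and space by $\sqrt\Delta$. Until the end of Step 5 we use these units. Thus $r=w$, and the depths lie in $[n^{-3},1]$. A block consists of

$$
\mathcal D=(Z_0,Z_1,Y_1,\dots,Y_m),\qquad Y_i=\beta X_{s_i}+\eta_i,\quad s_i=\frac{i-1/2}m,\quad\beta=\frac{\sqrt\Delta}{\omega}.
$$

Here $m=\Delta$ if $\Delta\ge1$, and $m\in\{0,1\}$ otherwise. By C1, $m\beta^2\le C\lambda^{-5}\le\lambda^{-4}$ for large $n$.

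Let $q_w$ be the Lebesgue density of $\mathcal D$ under $\Pi$. We shall prove that

$$
\int\big(\sqrt{q_{w'}}-\sqrt{q_w}\big)^2\le C\lambda^4(w'^2-w^2)^2,\qquad n^{-3}\le w\le w'\le1 . \tag{14}
$$

We first check that (14) implies (i). Since $Z_0$ has Lebesgue law under $\Pi$, the function $q_w(z,\cdot)$ is the transition density of the augmented chain. Let $h_j^2$ be the integrated squared difference of the square roots of the two transition densities, started from $Z_{t_j}$. By Lemma 1 and (14),

$$
E_\theta\sum_jh_j^2\le C\Big(\frac n\Delta\Big)^{1/2}\lambda^4\Big(\frac{\lambda^{-9}\rho^2}{\Delta\sqrt N}\Big)^2\le C\lambda^{-3/2}.
$$

The initial stretch $[0,t_1]$ adds a term $o(1)$ to this sum. Indeed, with probability tending to one, both processes equal $W$ on that stretch and stay above both thresholds.

Write the likelihood ratio as $\prod_j(1+\xi_j)^2$, where $1+\xi_j$ is now the square root of the ratio of the transition densities. Under $\theta$, the variable $\xi_j$ has conditional mean $-h_j^2/2$ and conditional second moment at most $h_j^2$. Hence $\sum\xi_j$ and $\sum\xi_j^2$ tend to zero in probability. The likelihood ratio tends to one, and the total variation distance tends to zero.

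#### Step 3: The score for the depth

Put $\zeta(x)=(r-x)^+/w$. In the mass coordinate, $X=x_w(Z)$, where $x_w(z)=z$ for $z\ge w$ and $x_w(z)=w+w\log(z/w)$ for $z<w$. Thus $\partial_wx_w=-\zeta(x_w)$.

The Dirichlet form on $L^2(dz)$ is

$$
\mathcal E_w(f,g)=\tfrac12\int_0^\infty c_wf'g'\,dz,\qquad c_w(z)=\min(1,z/w)^2 .
$$

Its domain does not depend on $w>0$. Duhamel's formula reads

$$
\langle f,(P_t^{w'}-P_t^w)g\rangle=\int_0^t(\mathcal E_w-\mathcal E_{w'})(P_s^wf,P_{t-s}^{w'}g)\,ds .
$$

Locally in $w$, we have $|c_{w'}-c_w|=O(|w'-w|)\,c_w$. Also $\mathcal E_w(P^w_sf,P^w_sf)\le\|f\|^2/s$. Hence $P_t^w$ is locally Lipschitz in $w$ in operator norm, and $P^{w'}_{t-s}g\to P^w_{t-s}g$ weakly in the form domain as $w'\to w$. Since $\partial_wc_w=-2w^{-1}c_wI(z<w)$, dominated convergence gives

$$
\partial_w\langle f,P_t^wg\rangle=\frac1w\int_0^t\!\!\int_{-\infty}^r(\partial_xP_sf)(\partial_xP_{t-s}g)\,p\,dx\,ds . \tag{15}
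$$

Consider test functions $\Phi=f(Z_0)g(Z_1)\prod_i\phi_i(Y_i)$ with smooth, compactly supported factors. Fix $s\in(0,1)$ that is not an observation time. Split $\Phi=\Phi^-\Phi^+$ into the factors before and after $s$. Let $F_s(x)$ and $G_s(x)$ be the conditional expectations of $\Phi^-$ and $\Phi^+$ given $X_s=x$.

Put $J_u=\exp\{-\mu(L_u-L_s)\}\in(0,1]$ for $u\ge s$, and

$$
B_s=\frac1{1-s}\int_s^1J_u\,dW_u+\beta\sum_{s_i>s}\frac{1-s_i}{1-s}\,J_{s_i}\eta_i .
$$

Then $G_s$ is Lipschitz, and for almost every $x$,

$$
G_s'(x)=E(\Phi^+B_s\mid X_s=x). \tag{16}
$$

This is a formula of Bismut type (Elworthy and Li, 1994), which we verify. For a smooth nonincreasing drift $b$, changing the starting point varies $X_u$ by $J_u=\exp\int_s^ub'(X)$. Shifting $W$ in the direction $\int J/(1-s)$ varies $X_u$ by $J_u(u-s)/(1-s)$. The difference of these two variations vanishes at $u=1$. At time $s_i$ it is equivalent to a shift of $\eta_i$. Gaussian integration by parts in $W$ and in the $\eta_i$ gives (16) for the drift $b$.

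Now let $b$ approach $\mu I(x\le r)$ by mollification. The paths converge uniformly. By Itô's formula for a primitive of $b$ and by Tanaka's formula, $\int_s^ub'(X)\to-\mu(L_u-L_s)$ in probability. Since $J\le1$, the integrated form of (16) passes to the limit.

Under $\Pi$ and given $X_s$, the reversed past and the future are independent copies of the diffusion. Let $A_s$ be the analogue of $B_s$ built from the reversed past, so that $F_s'(x)=E(\Phi^-A_s\mid X_s=x)$.

The quantity $\Pi\Phi$ is a matrix element of a product of semigroups and of multiplications by the functions $E\phi_i(\beta x_w(z)+\eta_i)$. Each factor is locally norm-Lipschitz and weakly differentiable in $w$. By the product rule and (15), the semigroups contribute

$$
\frac1w\int_0^1\!\!\int_{-\infty}^rF_s'G_s'\,p\,dx\,ds
$$

to the derivative. The multiplications are differentiated by Gaussian integration by parts. Using (16), we obtain $\partial_w\Pi\Phi=\Pi\{\Phi(U_1+U_2)\}$, where

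$$
U_1=\frac1w\int_0^1I(X_s\le r)A_sB_s\,ds,\qquad U_2=-\beta\sum_i\zeta(X_{s_i})\eta_i .
$$

Both variables are $\Pi$-integrable; for $U_1$ this follows from (18) below.

Products $\Phi$ determine measures, so $q_w$ is an indefinite integral in $w$ of $q_w\,\Pi(U_1+U_2\mid\mathcal D)$. Write $\|\cdot\|_\nu$ for the norm of $L^\nu(\Pi)$. By the chain rule and Minkowski's inequality, the $L^2$ distance between $\sqrt{q_w}$ and $\sqrt{q_{w'}}$ is at most half the integral, over the depths between $w$ and $w'$, of $\|\Pi(U_1+U_2\mid\mathcal D)\|_2$. So (14) follows from

$$
\|\Pi(U_l\mid\mathcal D)\|_2\le C\lambda^2w,\qquad l=1,2 . \tag{17}
$$

#### Step 4: The bound for $U_1$

Since $J\le1$ and $m\beta^2\le1$, for every $x$ and every $\nu\ge2$,

$$
E(|B_s|^\nu\mid X_s=x)^{1/\nu}\le C\{\nu/(1-s)\}^{1/2}. \tag{18}
$$

Below the threshold there is a better bound. Consider an independent exponential time of rate $\kappa$, and put $c=(\mu^2+2\kappa)^{1/2}-\mu\le(2\kappa)^{1/2}$. From $x\le r$, the process reaches $r$ before that time with probability $e^{-c(r-x)}$. The local time that it then accumulates is exponential with rate $\{c+(2\kappa)^{1/2}\}/2$, the reciprocal of the resolvent density at $r$.

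So the mean of $J$ at the exponential time is at most $(2\kappa)^{1/2}(r-x+2w)$. As $J$ is nonincreasing, taking $\kappa=1/(u-s)$ gives

$$
E(J_u\mid X_s=x)\le Cw\{1+\zeta(x)\}(u-s)^{-1/2}.
$$

Let $e(s)=1+m^{-1}\sum_i|s-s_i|^{-1/2}$, with $e=1$ if $m=0$. For $2\le\nu\le4$ and $x\le r$, the Burkholder–Davis–Gundy inequality and $J\le1$ now give

$$
E(|B_s|^\nu\mid X_s=x)\le C\,e(s)\{1+\zeta(x)\}(1-s)^{-\nu/2}\min\{1,w(1-s)^{-1/2}\}. \tag{19}
$$

Bounds (18) and (19) hold for $A_s$ with $s$ in place of $1-s$.

Next we show that, even given $\mathcal D$, the process is unlikely to be below the threshold at time $s$. Put $\tau=\min(s,1-s)$ and

$$
\pi_s=\Pi\big[\{1+\zeta(X_s)\}I(X_s\le r)\mid\mathcal D\big].
$$

Let $\Psi(x)=w\{2+\zeta(x)\}$ for $x\le r$, and $\Psi(x)=2we^{-(x-r)}$ for $x>r$. Then

$$
(\Psi p)'/p=(1+\zeta)I(x\le r)-\Psi I(x>r).
$$

Integration by parts and (16) give

$$
\int(\Psi p)'F_sG_s\,dx=-\Pi\{\Phi\,\Psi(X_s)(A_s+B_s)\}
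$$

for every product $\Phi$. Hence $\pi_s\le\Pi\{\Psi(X_s)(1+|A_s|+|B_s|)\mid\mathcal D\}$. Since $\|\Psi(X_s)\|_\nu\le C\nu w$, (18) yields

$$
\|\pi_s\|_\nu\le C\nu^{3/2}w\,\tau^{-1/2},\qquad\nu\ge2 . \tag{20}
$$

Put $\Gamma_s=\Pi\{I(X_s\le r)A_sB_s\mid\mathcal D\}$. Apply the conditional Cauchy–Schwarz inequality, and then Hölder's inequality with exponents $\lambda$ and $\lambda'=\lambda/(\lambda-1)$. This gives

$$
\|\Gamma_s\|_2^2\le\|\pi_s\|_\lambda\,\big[\Pi\{I(X_s\le r)|A_sB_s|^{2\lambda'}\}\big]^{1/\lambda'} .
$$

The variables $A_s$ and $B_s$ are independent given $X_s$, and $\int_{-\infty}^r(1+\zeta)^2p\le Cw$. By (19), the quantity in square brackets is at most

$$
Ce(s)^2\tau^{-\lambda'}w^2\min(1,w\tau^{-1/2}).
$$

Since $w\ge n^{-3}$, we have $w^{-3/\lambda}\le C$. Combining this with (20),

$$
\|\Gamma_s\|_2\le C\lambda^{3/4}w^{3/2}\,e(s)\,\tau^{-3/4}\min(1,w^{1/2}\tau^{-1/4}).
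$$

Now $\int_0^t|s-s_i|^{-1/2}ds\le Cts_i^{-1/2}$, so $\int_0^te(s)\,ds\le Ct$ for all $t$. Moreover, $e$ is symmetric about $1/2$. It may therefore be replaced by a constant when it is integrated against a nonincreasing function of $\tau$. Splitting the integral at $\tau=w^2$ gives $\int_0^1\|\Gamma_s\|_2\,ds\le C\lambda^{7/4}w^2$. This proves (17) for $U_1$.

#### Step 5: The bound for $U_2$

We may assume that $m\ge1$. Define vectors $u$ and $b$ by $u_i=\beta X_{s_i}$ and $b_i=\beta\zeta(X_{s_i})\ge0$. Then $Y=u+\eta$ and $U_2=-\langle b,\eta\rangle$.

Let $G=\{\max_i|X_{s_i}|\le\lambda^2\}$. On $G$ we have $|u_i|\le m^{-1/2}$. Let $G'$ be the event that $\Pi(G\mid Z_0,Z_1)\ge\frac12$.

The event $E_0=\{X_0\le\lambda^2/2\}$ is determined by $Z_0$. By (6) and the form of $p$, the events $E_0\setminus G$ and $\{b\ne0\}\setminus E_0$ have negligible mass. Also $\Pi(E_0\setminus G')\le2\,\Pi(E_0\setminus G)$. Since $\Pi|b|^4\le C$, the part of $U_2$ outside $G\cap G'$ has negligible $L^2$ norm.

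Fix $(Z_0,Z_1)$ in $G'$, and let $\Lambda$ be the conditional law of $(u,b)$ given these endpoints and $G$. Let $\bar u$ be the mean of $u$ under $\Lambda$, and let $\varphi$ be the standard normal density on $\mathbb R^m$. Given the endpoints, the second moment of $\Pi(U_2I_G\mid\mathcal D)$ is at most

$$
\int\frac{\{\int\langle b,y-u\rangle\varphi(y-u)\,d\Lambda\}^2}{\int\varphi(y-u)\,d\Lambda}\,dy . \tag{21}
$$

By Jensen's inequality, the denominator is at least $e^{-1/2}\varphi(y-\bar u)$. This device is familiar from Gaussian mixtures (Wu and Yang, 2020).

Expand the square using two independent draws $(u,b)$ and $(u',b')$ from $\Lambda$. A Gaussian integral gives

$$
\int\frac{\varphi(y-u)\varphi(y-u')}{\varphi(y-\bar u)}\langle b,y-u\rangle\langle b',y-u'\rangle\,dy
=e^{\langle u-\bar u,\,u'-\bar u\rangle}\{\langle b,b'\rangle+\langle b,u'-\bar u\rangle\langle b',u-\bar u\rangle\}.
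$$

The entries of $b$ and $b'$ are nonnegative, and those of $u-\bar u$ and $u'-\bar u$ are at most $2m^{-1/2}$ in absolute value. So the right side is at most

$$
e^4\Big\{\langle b,b'\rangle+\frac4m\sum_ib_i\sum_ib_i'\Big\}.
$$

Hence (21) is at most $C\sum_i(\int b_i\,d\Lambda)^2$. On $G'$ we have $\int b_i\,d\Lambda\le2\,\Pi(b_i\mid Z_0,Z_1)$.

Finally, apply (20) with $\nu=2$ to a block without observations. We obtain

$$
\|\Pi(U_2I_{G\cap G'}\mid\mathcal D)\|_2^2\le C\beta^2\sum_{i=1}^m\frac{w^2}{\min(s_i,1-s_i)}\le C\lambda w^2 .
$$

The negligible remainder is $O(w)$, because $w\ge n^{-3}$. This proves (17), and with it (14) and Theorem 2. ∎
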